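\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\lold}{\lambda^{\mathrm{old}}}
\newcommand{\lnew}{\lambda^{\mathrm{new}}}
\newcommand{\unif}{\mathrm{unif}}

\title{Hybrid RL with Linear $Q^\star$:\\ Full Coverage and Online Access Do Not Make RL Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hybrid reinforcement learning, where a learner holds an offline dataset and may also interact with the environment, when the optimal action-value function is linear in $d$ known features. Existing guarantees require more than this, typically Bellman completeness or low bilinear rank. We show that some such requirement is necessary even when the data cover every policy. We construct MDPs with two actions, horizon at most $d$ and an exactly linear $Q^\star$, in which the uniformly random policy covers every other policy up to a density ratio of $d^{o(1)}$. Finding a near-optimal policy in these MD​Ps takes $2^{2^{\Omega(\sqrt{\log d})}}$ offline and online episodes, which exceeds every quasi-polynomial in $d$. The bound is information-theoretic and also holds when the learner has a reset distribution with the same coverage. In contrast, polynomially many samples suffice if the learner can return to a state it has already visited. The construction embeds the sum-check protocol in an MDP, which lets a linear value function forget the learner's past actions.
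\end{abstract}

\section{Introduction}

The simplest hypothesis one can make about a feature map in reinforcement learning (RL) is that it represents the optimal action-value function $Q^\star$ linearly. This hypothesis is too weak in both classical protocols, for reasons that look unrelated. In online RL the known obstacle is exploration: the informative states are reached only by a policy that the learner cannot guess \citep{was21,wwk21,wsg22}. In offline RL the obstacle is validation: even data that cover every policy may fail to show which of two candidate value functions is correct \citep{fksx22}.

Hybrid RL appears to remove both obstacles. Offline data with good coverage contain the informative states, and online interaction can check a candidate by running it. \citet{song22} made this intuition precise with the Hy-Q algorithm, which is statistically and computationally efficient with linear features. Their guarantee assumes that the function class is Bellman complete, a condition that can be destroyed by adding a single feature. It is natural to ask whether the hybrid protocol makes such conditions unnecessary:
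\begin{quote}
\emph{If $Q^\star$ is linear, the offline data cover every policy, and the learner can interact online, do polynomially many samples suffice?}
\end{quote}

In this paper we answer the question in the negative (Theorem~\ref{thm:main}). Our instances are favorable in every other respect. There are two actions and realizability is exact. The offline data may consist of whole trajectories of a known behavior policy, namely the uniform one. Coverage holds pointwise, for all policies at once. Still, the sample complexity is not even quasi-polynomial.

The difficulty is to obtain linearity and coverage together. A lower bound for an unstructured class of $N$ value functions says nothing about our question, because their span may have dimension $N$, while about $N$ policy evaluations solve the problem. Lower bounds for linear classes, in turn, make the learner guess the unknown parameter and record the guess in the features. Different guesses then lead to different states, which rules out coverage. We need an MDP that tests a guess of $K$ bits, keeps only $O(\log K)$ bits about the learner's actions, and has its value functions in a space of dimension far below $2^K$. We achieve dimension $K^{O(\log K)}$.

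\section{Related Works}
We group earlier work by the learner's access to the environment, and then credit the techniques we borrow.

\paragraph{Pure online RL}
\citet{was21} proved the first exponential lower bound under linear $Q^\star$, using exponentially many actions. \citet{wwk21} added a constant gap, and \citet{wsg22} reduced the number of actions to a polynomial. None of these instances has bounded concentrability. Low bilinear rank suffices for polynomial sample complexity \citep{jiang17,du21}. So does the existence of a covering distribution, together with Bellman completeness \citep{xie23} or with realizable density ratios \citep{amortila24}. Under linear Bellman completeness, efficient online algorithms are now available \citep{gm24,fan26}.

\paragraph{Online RL with resets}
Policy search from a good reset distribution succeeds under completeness conditions on the policy class \citep{kl02,bagnell03}, and can be hard for agnostic classes \citep{kls25}. A local simulator, which can return to any visited state, is a stronger resource. \citet{mfr24} show that with it, $Q^\star$-realizability and the existence of a covering distribution give polynomial sample complexity. Consequently, no construction that is hard for a simulator can answer our question.

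\paragraph{Offline RL}
Concentrability and completeness suffice offline \citep{ms08,cj19}, and realizability suffices under a stronger, pushforward notion of coverage \citep{xj21}. Coverage of the features alone does not suffice \citep{wfk21,zanette21}. The closest lower bound to ours is that of \citet{fksx22}, which has realizability and concentrability. Their class has two elements, so a few online episodes solve their instances. \citet{jia24} prove a lower bound for offline policy evaluation from trajectories, a task that is also easy online. \citet{tkachuk24} show that trajectories and concentrability suffice when \emph{every} policy has a linear value function, and \citet{lsw26} give lower bounds under partial coverage.

\paragraph{Online RL with offline datasets}
\citet{rb12} analyze a model-based hybrid method, and \citet{xie21} show that offline data do not improve the tabular minimax rate. \citet{song22} assume completeness and low bilinear rank. Under all-policy coverage, either assumption alone is statistically sufficient, by the results above. We show that one cannot drop both, even for linear classes.

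\paragraph{Techniques}
Shrinking the signal geometrically unless the learner guesses the parameter is the strategy of \citet{was21,wsg22}. Hiding part of the state behind random names follows \citet{fksx22} and \citet{jia24}. Our collapse step is the axis-by-axis reduction of claims about a multilinear extension from the sum-check protocol \citep{lfkn92}, with a paid prover as in rational proofs \citep{am12}. We also use reservoir sampling \citep{vitter85} and barycentric spanners \citep{ak08}.

\section{Preliminaries}
We consider finite MDPs with horizon $H$, two actions, and rewards in $[0,1]$ at each step. The state determines the time step $h\in\{0,\dots,H-1\}$. We name the actions $\{0,1\}$ or $\{\pm1\}$ as convenient. Policies may be randomized and history dependent. We write $d^\pi_h$ for the law of $s_h$, or of $(s_h,a_h)$, under $\pi$, and $V^\pi$ for the expected total reward. A policy is $\epsilon$-optimal if $V^\pi\ge V^\star-\epsilon$. The policy $\unif$ picks each action with probability $1/2$. Logarithms are to base $2$.

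A \emph{hybrid learner} knows the state space and a feature map $\phi$ into $\RR^d$, and has unlimited computation. In our instances the offline distribution is $\nu_h=d_h^{\unif}$. Each of the following counts as one \emph{sample}, and the learner may request them adaptively:
\begin{itemize}
\item an offline tuple $(s,a,r,s')$ with $(s,a)\sim\nu_h$, or a whole trajectory of $\unif$;
\item an online episode;
\item an online episode that starts at a step $h$ from a fresh state drawn from $\nu_h$.
\end{itemize}
At the end it outputs a policy.

\section{The Hard Instances}\label{sec:construction}

In this section we define an MDP $M_\theta$ for each $\theta\in\Theta=\{\pm1\}^K$, where $K=2^m$ and $m$ is large.

\paragraph{Parameters.}
Let $\kappa=1/(64K^3)$, let $q$ be a prime in $[4m/\kappa,8m/\kappa]$, and set
\[
L=\lceil12\log q\rceil,\qquad D=2Kq^{m+6},\qquad T_1=64KD^4/\kappa^2,\qquad T_2=1+8K/\kappa .
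\]
An episode consists of an opening step, $T_2$ \emph{epochs} of $T_1$ \emph{cycles} each, and $H_{\rm c}=T_1T_2D$ closing steps. The \emph{stake} in epoch $r$ is $\alpha_r=\frac14(1-\kappa/4)^{r-1}$.

\paragraph{Offers.}
Identify $[K]=\{1,\dots,K\}$ with $\{0,1\}^m\subset\FF_q^m$. Let $\hat\theta:\FF_q^m\to\FF_q$ be the multilinear polynomial with $\hat\theta(j)=\theta_j$ for $j\in[K]$. Let $\cU$ be the span of all real functions of $\theta$ that depend only on the values of $\hat\theta$ at twelve points. Then $\dim\cU\le q^{12(m+1)}$.

We attach to each state-action pair a function $u_{s,a}\in\cU$, called its \emph{offer}, and define the mean reward in $M_\theta$ by
\begin{equation}\label{eq:reward}
r_\theta(s,a)=\tfrac12+u_{s,a}(\theta)-\EE_{s'\sim P_\theta(s,a)}\max_{a'}u_{s',a'}(\theta),
\end{equation}
with offers equal to zero at time $H$. By backward induction,
\begin{equation}\label{eq:qstar}
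Q^\star_h(s,a)=\tfrac12(H-h)+u_{s,a}(\theta).
\end{equation}
Rewards are deterministic, except in the closing steps, where they are Bernoulli. It remains to specify offers and transitions.

\paragraph{Claims and the ledger.}
For $x\in\FF_q^m$ and $y\in\FF_q^6$, the \emph{claim} $X_{x,y}$ is the function $\one{\hat\theta(x)=y_1=\dots=y_6}$. Let $\cN=\FF_q^m\times\FF_q^6\times[K]\times\{\pm1\}$, so $|\cN|=D$. For $\iota=(x,y,j,z)\in\cN$ put $g_\iota=X_{x,y}\one{\theta_j\ne z}$. The \emph{ledger} is a pair of vectors $\lold,\lnew\in\RR^{\cN}$, initially zero. It represents the function
\[
\Lambda=\sum_{\iota\in\cN}(\lold_\iota+\lnew_\iota)\,g_\iota .
\]
At the end of each epoch, $\lnew$ is added to $\lold$ and then set to zero. A state consists of the time step, the ledger, and \emph{only} the variables listed for its phase below.

\paragraph{One cycle.}
A cycle starts in a \emph{base state}, whose variables are $(x,y)$. Write $X=X_{x,y}$. Let $\alpha$ be the current stake and $\alpha'\in\{\alpha,(1-\kappa/4)\alpha\}$ the stake after this cycle. There are four phases.

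\medskip\noindent\emph{1. Guess ($K$ steps).}
At step $j=1,\dots,K$ the action is a guess $z_j\in\{\pm1\}$, and we write $e_j=\one{\theta_j\neq z_j}$. Step $1$ takes place in the base state. Later states hold $(x,y)$, a pair $(I,z_I)$, and two \emph{sketches} of the form $\zeta=(J,z_J,S,p)$, where $I,J\in[K]$, $S\subseteq[K]$ and $p\in\{\pm1\}$. The offer of $z_j$ is
\begin{equation}\label{eq:guess}
\Lambda+\alpha X\Big(1-\frac{j-1}{2K}\,e_I-\frac1{2K}\,e_j\Big).
\end{equation}
After the action, the following updates are made with independent coins.
\begin{itemize}
\item With probability $1/j$, the pair $(I,z_I)$ is replaced by $(j,z_j)$.
\item Each sketch is replaced by $(j,z_j,\emptyset,1)$ with probability $1/j$. If it is not replaced, then with probability $1/2$ we add $j$ to $S$ and multiply $p$ by $z_j$.
\end{itemize}

\noindent\emph{2. Reveal (one step).}
The state holds the same variables. The action has no effect, and both offers are $\Lambda+\alpha X(1-e_I/2)$. One of the two sketches is selected by a fair coin. Call it $\zeta$ and call the other one $\zeta'$. The next state holds $(x,y)$, $(I,z_I)$, $\zeta$, an independent uniform $k\in[K]$, and a sign $\xi$ with conditional mean $-F_\theta(\zeta')$, where
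\begin{equation}\label{eq:F}
F_\theta(J,z_J,S,p)=\kappa X\Big(K\,\one{\theta_J\neq z_J}\;p\prod_{i\in S}\theta_i-1\Big)\in(-1,1).
\end{equation}
This is the only transition that depends on $\theta$.

\medskip\noindent\emph{3. Test (one step).}
Let $\zeta=(J,z_J,S,p)$ and $N=\sum_{i\in S}\one{\theta_i=-1}$. For $a\in\{0,1\}$ define
\[
G_a(v,v')=p+(2-2p)v-2vv'+aK\big(4-4p(-1)^k\big)(v-k).
\]
The offer of action $a$ is
\begin{equation}\label{eq:test}
\Lambda+\alpha X\Big(1-\kappa-\tfrac12e_I+\kappa K\,e_J\,G_a(N,N)\Big)+\alpha\xi .
\end{equation}
The transition has three parts.
\begin{itemize}
\item \emph{Deposit.} Draw $\iota\in\cN$ uniformly, and then a sign $\sigma$ with mean
$\one{\iota=(x,y,J,z_J)}-\one{\iota=(x,y,I,z_I)}$. Add $\sigma\alpha D/2$ to $\lnew_\iota$.
\item \emph{Withdraw.} Let $\iota^\circ$ index the first nonzero entry of $\lold$ (any entry if there is none). Let $\mu$ be that entry clipped to $[-\kappa\alpha/2,\kappa\alpha/2]$, and subtract $\mu$ from it.
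\item \emph{Sample.} Draw $i,i'\in[K]$ independently and uniformly. With $N_i=K\one{i\in S,\ \theta_i=-1}$, form
\begin{equation}\label{eq:f}
\alpha X\Big(1-\kappa-\tfrac12e_J+\kappa K\,e_J\,G_a(N_i,N_{i'})\Big)+\mu g_{\iota^\circ}.
\end{equation}
\end{itemize}
Expression \eqref{eq:f} has the form $f(\hat\theta(x^1),\dots,\hat\theta(x^6))$. The six points are $x,J,i,i'$ and the two points of $\iota^\circ$, and $f:\FF_q^6\to\RR$ is given by the same formula in terms of indicators.

\medskip\noindent\emph{4. Collapse ($m$ rounds of $L$ steps).}
The state holds six points $x^1,\dots,x^6$, a function $f$, and the actions taken so far in the current round. In round $b$ the $L$ actions spell out an affine map $\ell:\FF_q\to\FF_q^6$, through a fixed surjection from $\{0,1\}^L$ onto the $q^{12}$ such maps.

Let $x^l[t]$ be $x^l$ with its $b$-th coordinate replaced by $t$. The map $\ell^\theta(t)=(\hat\theta(x^l[t]))_{l\le6}$ is affine, since $\hat\theta$ is multilinear. Put $\beta_b=\alpha'(1-1/q)^{m-b}$ and $\ell^\circ=(\ell_l(x^l_b))_{l\le6}$, and define
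\begin{equation}\label{eq:collapse}
U_\ell(\theta)=f(\ell^\circ)-\beta_b\Pr_{t\in\FF_q}\big[\ell(t)\ne\ell^\theta(t)\big].
\end{equation}
The offer of an action is $\Lambda+\max_\ell U_\ell$, where $\ell$ ranges over the maps that can still be spelled out after that action. At the end of the round a uniform $t_b\in\FF_q$ is drawn. Each $x^l$ is replaced by $x^l[t_b]$, and $f$ is replaced by $\beta_b\one{\,\cdot=\ell(t_b)}$.

After round $m$ all six points equal $x=(t_1,\dots,t_m)$. With $y=\ell(t_m)$, we have reached the next base state.

\paragraph{Opening and closing.}
At the fixed initial state, action $a\in\{\pm1\}$ has offer $\frac14\one{\theta_1=a}$. It leads to the base state in which $x$ is the point $1\in[K]$ and $y=(a,\dots,a)$. After the last cycle the ledger and $(x,y)$ stay fixed. With $W=\Lambda+\alpha_{T_2+1}X_{x,y}$, both offers at closing step $i=0,\dots,H_{\rm c}-1$ are $(1-i/H_{\rm c})W$.

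\paragraph{Hiding the sketches.}
The two sketches of phases 1 and 2 form the \emph{private part} of the state. It lies in the finite set $\cZ$ of all pairs of sketches, and is a fixed dummy value in the other phases. Everything else, including the selected sketch in phase 3, is the \emph{public part}. Offers depend only on the public part. The rules above make sense for every private part, so we allow all combinations of the two.

Let $n_0=100H2^K$. For each $h\ge1$ choose a bijection $\psi_h$ from $\cZ\times[n_0]$ to a fixed set of \emph{tags}. In the MDP $M_{\theta,\psi}$ a state is a public part together with a tag. Whenever $M_\theta$ would move to private part $\omega$, the tag is $\psi_h(\omega,\upsilon)$ for a fresh uniform $\upsilon\in[n_0]$. The hard family is $\{M_{\theta,\psi}\}$.

\section{Theoretical Analysis: Linear Realizability with Full Coverage}\label{sec:analysis}

We first state the two conditions, and then the main result.

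\begin{assum}[Linear realizability]\label{ass:linear}
The features satisfy $\|\phi(s,a)\|_2\le1$, and there is $w^\star\in\RR^d$ with $\|w^\star\|_2\le B_W$ such that $Q^\star_h(s,a)=\langle\phi(s,a),w^\star\rangle$ for all $h,s,a$.
\end{assum}

\begin{definition}[All-policy concentrability]
$C_\nu$ is the smallest $C$ such that $d^\pi_h(s,a)\le C\,\nu_h(s,a)$ for all policies $\pi$ and all $h,s,a$.
\end{definition}

\begin{theorem}[Hybrid RL lower bound]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. There is a finite family of MDPs with two actions, sharing a state space, a horizon $H\le d$ and a feature map into $\RR^d$, such that:
\begin{enumerate}
\item every member satisfies Assumption~\ref{ass:linear} with $B_W\le d$;
\item in every member, the occupancy $\nu$ of the uniform policy has $C_\nu\le2^{\sqrt{\log d}}$;
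\item every hybrid learner that uses at most $2^{2^{c\sqrt{\log d}}}$ samples fails, on some member, to output a $0.1$-optimal policy with probability at least $1/3$.
\end{enumerate}
\end{theorem}

In terms of $K$, the instances have $C_\nu=K^{O(1)}$ and $d,H=K^{O(\log K)}$, and they require $2^{K/2}$ samples. Since $2^{c\sqrt{\log d}}$ exceeds every power of $\log d$, we obtain the following.

\begin{corollary}[No quasi-polynomial sample complexity]
Under Assumption~\ref{ass:linear} alone, no algorithm has sample complexity quasi-polynomial in $d$, $H$, $B_W$, $C_\nu$ and $1/\epsilon$. This holds for hybrid RL, for offline RL from trajectories of a known policy, and for online RL with reset distribution $\nu$.
\end{corollary}

\begin{remark}[Other notions of coverage]
Item 2 gives $\EE_{d_h^\pi}[\phi\phi^\top]\preceq C_\nu\EE_{\nu_h}[\phi\phi^\top]$ for all $\pi$. By Cauchy--Schwarz, it also bounds the Bellman error transfer coefficient of \citet{song22} by $\sqrt{HC_\nu}$, for every policy and every function class. The lower bound therefore applies to those notions too.
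\end{remark}

\subsection{Proof Sketch}
Up to a known constant, the value of a base state is $\Lambda+\alpha X$. The opening action matters by a constant amount, so the learner has to find $\theta_1$. The cycles then remove the dependence of the value on $\theta$ without revealing it. Four observations explain how.

\emph{The test detects only an exact guess.}
Counting the last wrong coordinate of the guess $z$ gives
\begin{equation}\label{eq:telescope}
\sum_{j=1}^K e_j\prod_{i>j}(1-e_i)=\one{z\ne\theta}.
\end{equation}
A sketch gives an unbiased estimate of this sum from two bits about $z$. The estimate involves a parity of $\theta$, which need not lie in $\cU$. However, a parity is an average of maxima of two quadratics, and the Bellman operator supplies the maximum. On average, the test therefore refunds the deduction $\kappa\alpha X$ to every $\theta\neq z$.

\emph{The second sketch makes realizability exact.}
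At an individual state the refund is not exact. The selected sketch changes the value by $\alpha F_\theta(\zeta)$, and the coin $\xi$ changes it by $-\alpha F_\theta(\zeta')$. These cancel because the selection is symmetric. The learner never sees $\zeta'$, so by \eqref{eq:telescope} the coin looks fair unless $z=\theta$.

\emph{The range shrinks.}
The fluctuating term of the test is supported on $\{e_J=1\}$, while the penalty for wrong guesses is supported on $\{e_I=1\}$. The deposit moves the penalty from $I$ to $J$. The penalty then absorbs the fluctuation, and the bracket in \eqref{eq:f} lies in $[0,1-\kappa]$. The collapse turns a function of six points back into a single claim, which keeps the dimension bounded. It enlarges the range by only $(1-1/q)^{-m}$, so part of the gain $\kappa$ survives.

\emph{The ledger is harmless.}
Under every policy, $(I,z_I)$ and $(J,z_J)$ have the same law. The deposits are therefore independent symmetric noise that no policy can steer. This gives coverage, since the rest of the state holds only $O(\log K)$ bits that depend on actions. It also shows that $T_1$ deposits add up to order $\sqrt{T_1}$, which $T_1$ small withdrawals can remove.

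Appendix~\ref{app:proofs} gives the full proof.

\subsection{Why don't hybrid RL methods work?}
Consider the value function \eqref{eq:qstar} of a wrong parameter $\theta'$, in the MDP $M_\theta$. Before the closing steps it satisfies the Bellman equation exactly, except at reveal states. At a reveal state with sketches $\zeta^1,\zeta^2$, its Bellman error is
\[
\frac\alpha2\sum_{l=1,2}\big(F_\theta(\zeta^l)-F_{\theta'}(\zeta^l)\big).
\]
The offline data cover these states well. A learner with a local simulator can measure the error by drawing many transitions from one state. A hybrid learner sees each state once, so it can only average the error over states that it cannot tell apart. That average is zero unless the guess equals $\theta$ or $\theta'$. Playing the guess $\theta'$ online can thus refute $\theta'$, but it leaves the other $2^K-1$ candidates untouched.

\section{Conclusion}
Linear realizability, full coverage and online interaction together do not give sample-efficient RL. Guarantees such as that of Hy-Q must rest on a further assumption, and neither offline data nor a reset distribution can replace a local simulator.

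Our bound falls short of $2^{d^{\Omega(1)}}$, and we do not know whether it is tight. The loss comes from the collapse, which needs $\log K$ rounds over a field of size $\mathrm{poly}(K)$. A collapse with polynomially many features and an equally small loss in range would give a fully exponential bound.

\begin{thebibliography}{99}\small
\bibitem[Amortila et~al.(2024)]{amortila24} P.~Amortila, D.~Foster, N.~Jiang, A.~Sekhari, T.~Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.
\bibitem[Awerbuch and Kleinberg(2008)]{ak08} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
\bibitem[Azar and Micali(2012)]{am12} P.~Azar, S.~Micali. Rational proofs. STOC, 2012.
\bibitem[Bagnell et~al.(2003)]{bagnell03} J.~A.~Bagnell, S.~Kakade, A.~Ng, J.~Schneider. Policy search by dynamic programming. NeurIPS, 2003.
\bibitem[Chen and Jiang(2019)]{cj19} J.~Chen, N.~Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
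\bibitem[Du et~al.(2021)]{du21} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
\bibitem[Fan(2026)]{fan26} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[Foster et~al.(2022)]{fksx22} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi, Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
\bibitem[Golowich and Moitra(2024)]{gm24} N.~Golowich, A.~Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. COLT, 2024.
\bibitem[Jia et~al.(2024)]{jia24} Z.~Jia, A.~Rakhlin, A.~Sekhari, C.-Y.~Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
\bibitem[Jiang et~al.(2017)]{jiang17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
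\bibitem[Kakade and Langford(2002)]{kl02} S.~Kakade, J.~Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem[Krishnamurthy et~al.(2025)]{kls25} A.~Krishnamurthy, G.~Li, A.~Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
\bibitem[Liu et~al.(2026)]{lsw26} H.~Liu, B.~Snyder, C.-Y.~Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
\bibitem[Lund et~al.(1992)]{lfkn92} C.~Lund, L.~Fortnow, H.~Karloff, N.~Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
\bibitem[Mhammedi et~al.(2024)]{mfr24} Z.~Mhammedi, D.~Foster, A.~Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
\bibitem[Munos and Szepesv\'ari(2008)]{ms08} R.~Munos, Cs.~Szepesv\'ari. Finite-time bounds for fitted value iteration. JMLR, 2008.
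\bibitem[Ross and Bagnell(2012)]{rb12} S.~Ross, J.~A.~Bagnell. Agnostic system identification for model-based reinforcement learning. ICML, 2012.
\bibitem[Song et~al.(2022)]{song22} Y.~Song, Y.~Zhou, A.~Sekhari, J.~A.~Bagnell, A.~Krishnamurthy, W.~Sun. Hybrid RL: Using both offline and online data can make RL efficient. arXiv:2210.06718, 2022.
\bibitem[Tkachuk et~al.(2024)]{tkachuk24} V.~Tkachuk, G.~Weisz, Cs.~Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.
\bibitem[Vitter(1985)]{vitter85} J.~Vitter. Random sampling with a reservoir. ACM TOMS, 1985.
\bibitem[Wang et~al.(2021a)]{wfk21} R.~Wang, D.~P.~Foster, S.~Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
\bibitem[Wang et~al.(2021b)]{wwk21} Y.~Wang, R.~Wang, S.~Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
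\bibitem[Weisz et~al.(2021)]{was21} G.~Weisz, P.~Amortila, Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
\bibitem[Weisz et~al.(2022)]{wsg22} G.~Weisz, Cs.~Szepesv\'ari, A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
\bibitem[Xie and Jiang(2021)]{xj21} T.~Xie, N.~Jiang. Batch value-function approximation with only realizability. ICML, 2021.
\bibitem[Xie et~al.(2021)]{xie21} T.~Xie, N.~Jiang, H.~Wang, C.~Xiong, Y.~Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.
\bibitem[Xie et~al.(2023)]{xie23} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, S.~Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
\bibitem[Zanette(2021)]{zanette21} A.~Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. ICML, 2021.
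\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\paragraph{Additional notation.}
We write $\bar u_s=\max_a u_{s,a}$ and $\operatorname{osc}f=\max f-\min f$. The horizon is $H=1+T_1T_2(K+2+mL)+H_{\rm c}$. Since $\log q=O(m)$,
\begin{equation}\label{eq:sizes}
L=O(m),\qquad H=2^{O(m^2)},\qquad \dim\cU=2^{O(m^2)}.
\end{equation}

\subsection{Supporting lemmas for Theorem~\ref{thm:main}}
The first two lemmas concern the test and the collapse.

\begin{lemma}[Parity as an average of maxima]\label{lem:parity}
For $k$ uniform on $[K]$,
\[
\EE_k\max_aG_a(N,N)=p\prod_{i\in S}\theta_i .
\]
Moreover, $\EE_{i,i'}G_a(N_i,N_{i'})=G_a(N,N)$, and $|G_a(v,v')|\le16K^2$ for $v,v'\in[0,K]$.
\end{lemma}
\begin{proof}
The sequence $\gamma(v)=p(-1)^v+2v^2$ has $\gamma(0)=p$ and $\gamma(1)-\gamma(0)=2-2p$. Its second differences are
\[
\delta_k=\gamma(k+1)-2\gamma(k)+\gamma(k-1)=4-4p(-1)^k\in\{0,8\}.
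\]
Summing twice gives, for every integer $0\le N\le K$,
\[
p(-1)^N=p+(2-2p)N-2N^2+\sum_{k=1}^K\delta_k\max\{N-k,0\}.
\]
As $\delta_k\ge0$, the right side equals $\EE_k\max_aG_a(N,N)$. The left side equals $p\prod_{i\in S}\theta_i$.

The second claim holds because $G_a$ is affine in each argument, and $N_i,N_{i'}$ are independent with mean $N$. Finally, $|G_a|\le1+4K+2K^2+8K^2\le16K^2$.
\end{proof}

\begin{lemma}[The collapse preserves value]\label{lem:collapse}
At the first state $s$ of every collapse round $b$, we have $|f|\le\alpha$, $\operatorname{osc}f\le\beta_{b-1}$, and
\[
\bar u_s=\Lambda+f\big(\hat\theta(x^1),\dots,\hat\theta(x^6)\big).
\]
\end{lemma}
\begin{proof}
For $b\ge2$, $f$ is $\beta_{b-1}$ times an indicator, so both bounds hold.

For $b=1$, Lemma~\ref{lem:parity} gives $\kappa K|G_a|\le1/4$. The bracket in \eqref{eq:f} equals $1-\kappa$ if $e_J=0$, and lies in $[\frac14-\kappa,\frac34-\kappa]$ if $e_J=1$. So the first term of \eqref{eq:f} lies in $[0,(1-\kappa)\alpha]$. Since $|\mu|\le\kappa\alpha/2$, we get $|f|\le\alpha$ and
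\[
\operatorname{osc}f\le(1-\kappa/2)\alpha\le(1-\kappa/4)^2\alpha\le\alpha'(1-m/q)\le\beta_0 .
\]

For the last claim, the choice $\ell=\ell^\theta$ gives $U_\ell(\theta)=f(\hat\theta(x^1),\dots,\hat\theta(x^6))$. Any other affine map agrees with $\ell^\theta$ at no more than one $t$. For such a map,
\[
U_\ell(\theta)\le\max f-\beta_b(1-1/q)=\max f-\beta_{b-1}\le\min f.\qedhere
\]
\end{proof}

Next we check that the rewards are valid, and that they carry no information before the closing steps.

\begin{lemma}[Rewards]\label{lem:rewards}
All offers lie in $\cU$, and $r_\theta(s,a)\in[0,1]$. Outside the closing steps, $r_\theta(s,a)$ depends only on $a$ and the public part of $s$, and not on $\theta$. In the closing steps it equals $\frac12+W(\theta)/H_{\rm c}$.
\end{lemma}
\begin{proof}
The function $\Lambda$ and the offers outside the collapse are sums of functions of at most four values of $\hat\theta$. In the collapse, $\max_\ell U_\ell$ depends on $\theta$ only through $\ell^\theta(0)$ and $\ell^\theta(1)$, which are twelve values. So all offers lie in $\cU$.

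We now compute $\Delta=u_{s,a}(\theta)-\EE\,\bar u_{s'}(\theta)$ in each phase.

\emph{Opening and guess.} The offer \eqref{eq:guess} is maximized by $z_j=\theta_j$. So at guess step $j$,
\[
\bar u_s=\Lambda+\alpha X\Big(1-\frac{j-1}{2K}e_I\Big),
\]
and the same formula with $j=K+1$ holds at the reveal state. In particular $\bar u_s=\Lambda+\alpha X$ at a base state, which gives $\Delta=0$ at the opening step. If $I'$ is the index after the update at step $j$, then $\EE[j\,e_{I'}]=e_j+(j-1)e_I$. Hence $\Delta=0$ at every guess step.

\emph{Reveal.} The coefficient $\alpha X\kappa Ke_J$ of $G_a$ in \eqref{eq:test} is nonnegative. By Lemma~\ref{lem:parity} and \eqref{eq:F},
\[
\EE[\bar u_{s'}(\theta)\mid\zeta,\zeta']=\Lambda+\alpha X(1-e_I/2)+\alpha F_\theta(\zeta)-\alpha F_\theta(\zeta').
\]
The two orders of the sketches are equally likely, so $\Delta=0$, whatever the sketches are.

\emph{Test.} By Lemma~\ref{lem:collapse}, $\bar u_{s'}$ is the updated $\Lambda$ plus \eqref{eq:f}. The withdrawal cancels in this sum. The deposit has mean $\frac\alpha2X(e_J-e_I)$, which turns $-\frac12e_J$ back into $-\frac12e_I$. Averaging over $i,i'$ with Lemma~\ref{lem:parity} recovers \eqref{eq:test} without its last term. So $\Delta=\alpha\xi$.

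\emph{Collapse.} Before the last action of a round, $\Delta=0$ by the definition of the offers. The last action has offer $\Lambda+U_\ell$. The next state has $\bar u_{s'}=\Lambda+\beta_b\one{\ell^\theta(t_b)=\ell(t_b)}$. For $b<m$ this is Lemma~\ref{lem:collapse}. For $b=m$ it is the value $\Lambda+\alpha'X_{x,y}$ of a base state or of the first closing state. By \eqref{eq:collapse}, $\Delta=f(\ell^\circ)-\beta_b$.

In all these cases $\Delta$ is determined by the action and the public part, and $|\Delta|\le2\alpha\le\frac12$.

\emph{Closing.} Here $\Delta=W(\theta)/H_{\rm c}$. Each cycle increases $\|\lold\|_1+\|\lnew\|_1$ by at most $D/8$. Hence $|W|\le T_1T_2D/8+\frac14\le H_{\rm c}/2$.
\end{proof}

The next two lemmas hold for all policies in $M_\theta$, including those that see the sketches.

\begin{lemma}[The ledger]\label{lem:ledger}
Under every policy, the pairs $(\iota,\sigma)$ of the successive deposits are independent and uniform on $\cN\times\{\pm1\}$. Consequently the law of the ledger at any given time does not depend on the policy. With probability at least $1-2T_2De^{-2K}$, we have $\max_\theta|W(\theta)|\le T_1e^{-2K}$.
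\end{lemma}
\begin{proof}
Condition on the history up to a base state. At the test, the event $\{I=j\}$ has probability $\frac1j\prod_{i=j+1}^K(1-\frac1i)=\frac1K$. It is determined by coins tossed after $z_j$ was chosen, so it is independent of $z_j$. The same is true of $\{J=j\}$. Therefore, for every $j$ and sign $z$,
\[
\Pr[(I,z_I)=(j,z)]=\tfrac1K\Pr[z_j=z]=\Pr[(J,z_J)=(j,z)].
\]
The index $\iota$ is drawn independently of these pairs, so $\EE[\sigma\mid\iota]=0$. This proves the first claim. The second follows because the ledger is a deterministic function of the deposits so far.

At the end of epoch $r$, each entry of $\lnew$ is $\alpha_rD/2$ times a sum of $T_1$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, such a sum exceeds $2\sqrt{KT_1}$ in absolute value with probability at most $2e^{-2K}$. Outside an event of probability $2T_2De^{-2K}$, every epoch $r$ therefore ends with
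\[
\|\lnew\|_1\le\alpha_rD^2\sqrt{KT_1}=\kappa\alpha_rT_1/8 .
\]
A withdrawal from a nonzero $\lold$ in epoch $r+1$ either zeroes an entry or lowers $\|\lold\|_1$ by $\kappa\alpha_{r+1}/2\ge\kappa\alpha_r/4$. So $T_1/2+D\le T_1$ withdrawals remove all the deposits of epoch $r$. By induction, $\lold=0$ just before each end-of-epoch transfer. Finally $\alpha_{T_2}\le e^{-2K}$, and so $|W|\le\alpha_{T_2}(\kappa T_1/8+1)\le T_1e^{-2K}$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:coverage}
In every $M_{\theta,\psi}$ we have $C_\nu\le2^{3L+7}$.
\end{lemma}
\begin{proof}
We first work in $M_\theta$. Let $\rho_h$ be the smallest number with $d_h^\pi(s)\le\rho_h\,d_h^{\unif}(s)$ for all $\pi$ and $s$. We use the following observation. Suppose that, from every state at time $h$, no policy reaches any state at time $h'$ with more than $c$ times its probability under $\unif$. Then $\rho_{h'}\le c\rho_h$.

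\emph{Base and closing states.} At the first base state $\rho_h\le2$. A later base state, or a closing state, consists of the ledger, $x$ and $y$. The point $x=(t_1,\dots,t_m)$ is uniform and independent of the ledger. By Lemma~\ref{lem:ledger}, the joint law of the ledger and $x$ does not depend on the policy. Under $\unif$, given these two, the last map $\ell$ is the constant map $y$ with probability at least $2^{-L}$. Hence $\rho_h\le2^L$.

\emph{Guess and reveal states.} Start from a base state. The law of the indices $I,J^1,S^1,J^2,S^2$ does not depend on the policy. Given the indices, the other variables are five signs, each a product of some of the guesses. Under $\unif$ these signs are uniform on the subgroup of $\{\pm1\}^5$ of attainable values. Hence $\rho_h\le2^{L+5}$.

\emph{Test states and the first collapse state.} The reveal step ignores the action, and the test involves one action. Hence $\rho_h\le2^{L+6}$.

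\emph{Other collapse states.} Start from the first collapse state of the cycle. In round $1$ the state is determined by fewer than $L$ actions. In round $b\ge2$ it is determined by the six points, the value $\ell(t_{b-1})$ from the previous round, and fewer than $L$ actions. The points are functions of $t_1,\dots,t_{b-1}$, whose law does not depend on the policy. Given $t_1,\dots,t_{b-1}$, every value of the other two variables has probability at least $2^{-2L}$ under $\unif$. Hence $\rho_h\le2^{3L+6}$.

In $M_{\theta,\psi}$, a state is a state of $M_\theta$ together with an independent uniform $\upsilon$, up to renaming. Every policy there acts as a randomized policy in $M_\theta$, so the same bounds hold. Including the current action costs a factor of $2$.
\end{proof}

The last lemma shows what a learner can observe if it does not see the sketches.

\begin{lemma}[The coin is fair unless the guess is exact]\label{lem:fair}
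Suppose that a learner in $M_\theta$ observes only rewards and public parts. Condition on its history up to a reveal step, and let $z\in\{\pm1\}^K$ be its guess in the current cycle. Then the law of $(\zeta,k)$ does not depend on $\theta$, and
\[
\EE[\xi\mid\zeta,k]=\kappa X\,\one{z=\theta}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rewards}, the coins that updated the two sketches in this cycle have affected nothing that the learner has observed. Given its history, $\zeta$ and $\zeta'$ are therefore independent. Each has $J$ uniform on $[K]$, $S$ a uniform subset of $\{J+1,\dots,K\}$, and $p=\prod_{i\in S}z_i$. We have
\[
\EE_S\prod_{i\in S}z_i\theta_i=\prod_{i>J}\frac{1+z_i\theta_i}2=\prod_{i>J}(1-e_i).
\]
By \eqref{eq:F} and \eqref{eq:telescope}, $\EE F_\theta(\zeta')=\kappa X(\one{z\neq\theta}-1)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
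Let $m=\lfloor c_0\sqrt{\log d}\rfloor$ and $d_0=\dim\cU$. By \eqref{eq:sizes}, a small enough absolute constant $c_0$ ensures $Hd_0\le d$ and $3L+7\le\sqrt{\log d}$ for large $d$. Item 2 then follows from Lemma~\ref{lem:coverage}.

\paragraph{Realizability.}
Let $Q_{s,a}=\frac12(H-h)+u_{s,a}\in\cU$. By \eqref{eq:qstar}, $Q_{s,a}(\theta)$ is the optimal action value in $M_{\theta,\psi}$. By Lemma~\ref{lem:rewards} it lies in $[0,H]$ for every $\theta$. Take $\theta^l$ and $c_l$ from Lemma~\ref{lem:spanner} below, and set
\[
\phi(s,a)=\frac{\big(Q_{s,a}(\theta^l)\big)_{l\le d_0}}{H\sqrt{d_0}},\qquad w^\star=H\sqrt{d_0}\,\big(c_l(\theta)\big)_{l\le d_0},
\]
padded with zeros to dimension $d$. Then $\langle\phi(s,a),w^\star\rangle=Q_{s,a}(\theta)$, $\|\phi\|_2\le1$ and $\|w^\star\|_2\le Hd_0\le d$. The features depend only on the action and the public part, so they are the same for all $\theta$ and $\psi$. This proves item 1.

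\paragraph{Sample complexity.}
Fix a learner that uses at most $n\le2^{K/2}$ samples. Every kind of sample can be simulated by one online episode, so we may assume that it plays $n$ episodes. Draw $\theta$ and the bijections $\psi_h$ independently and uniformly.

The opening action $-\theta_1$ is suboptimal by $1/4$. So a $0.1$-optimal policy opens with $\theta_1$ with probability more than $1/2$. Say that the learner \emph{succeeds} if its output has this property. We compare three experiments.

The first is the real one. In the second, the tags shown at each time step over the $n$ episodes are replaced by a uniformly random sequence of distinct tags, independent of everything else. A uniform bijection maps distinct inputs to exactly such a sequence. So the two experiments can be coupled to agree unless two values of $\upsilon$ at the same time step coincide. This has probability at most $Hn^2/n_0\le0.01$. In the second experiment the tags are just internal randomness of the learner, and Lemma~\ref{lem:fair} applies.

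The third experiment is like the second, except that every $\xi$ and every closing reward is a fair coin. By Lemma~\ref{lem:rewards}, it is independent of $\theta$. The learner therefore succeeds in it with probability at most $1/2$.

Couple the second and third experiments one observation at a time. By Lemmas~\ref{lem:rewards} and~\ref{lem:fair}, they can first differ in only two ways.
\begin{itemize}
\item \emph{At a reveal step with $z=\theta$.} The third experiment contains $nT_1T_2$ guesses, all independent of $\theta$. So this has probability at most $nT_1T_22^{-K}$.
\item \emph{At a closing reward.} Given $W$, the closing rewards of an episode differ with probability at most $|W(\theta)|$. By Lemma~\ref{lem:ledger}, the total probability is at most $n(2T_2D+T_1)e^{-2K}$.
\end{itemize}
Each of $T_1T_2$, $T_2D$ and $T_1$ is at most $H$. In the real experiment the learner thus succeeds with probability at most
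\[
\tfrac12+0.01+4nH2^{-K}\le0.51+4H2^{-K/2}.
\]
This is less than $2/3$ for large $m$, because $H=2^{O(m^2)}$ and $K=2^m$. So there is a pair $(\theta,\psi)$ on which the learner fails with probability at least $1/3$. Since $2^{K/2}=2^{2^{m-1}}$, item 3 holds with $c=c_0/2$.\qed

\section{Auxiliary Lemmas}
The following is the barycentric spanner of \citet{ak08}. We include its proof for completeness.

\begin{lemma}\label{lem:spanner}
Let $\cU$ be a $d_0$-dimensional space of real functions on a finite set $\Theta$. There are points $\theta^1,\dots,\theta^{d_0}\in\Theta$ and functions $c_l:\Theta\to[-1,1]$ such that $u(\theta)=\sum_lc_l(\theta)u(\theta^l)$ for all $u\in\cU$ and $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Let $v(\theta)\in\RR^{d_0}$ list the values at $\theta$ of a basis of $\cU$. These vectors span $\RR^{d_0}$. Choose $\theta^1,\dots,\theta^{d_0}$ to maximize $|\det(v(\theta^1),\dots,v(\theta^{d_0}))|$, and write $v(\theta)=\sum_lc_l(\theta)v(\theta^l)$. By Cramer's rule and maximality, $|c_l(\theta)|\le1$.
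\end{proof}

\end{document}
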